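# On the Mixing Time of Product-Mixture Samplers for $K$-Apps

Claude

*Autonomous unpublished manuscript*

## Abstract

Achara, Acs and Castelluccia measure the unicity of smartphone apps by sampling uniformly from the $K$-subsets of apps that occur in a dataset of $n$ users. Their Markov chain needs about $n$ iterations per sample. We ask how much a better proposal can save, and allow any precomputed mixture of polynomially many product distributions.

If $K$ is fixed, or all records have at least $K^2$ apps, every dataset admits such a proposal with mixing time $O(n^{1/e})$, where $1/e\approx0.368$. For every sufficiently large $K$, depending on the degree of the polynomial, we construct datasets on which all such proposals need $\Omega(n^{1/3})$ iterations. The best exponent for this class therefore lies between $1/3$ and $1/e$. We also determine, up to a constant factor, how many probes are needed to estimate unicity without preprocessing, for records longer than a constant times $K$. No result uses a complexity assumption.

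## 1. Introduction

A few installed applications often single out their owner. Achara, Acs and Castelluccia [1] quantify this by the *unicity* $H_1$: among the sets of $K$ apps ($K$-apps) that occur in a dataset, the fraction that occur in exactly one record. They estimate it from uniform samples. Their Metropolis–Hastings chain proposes a random user and then $K$ random apps of that user. They bound its mixing time by $n\ln(1/\xi)/H_1^*$, where $\xi$ is the error in total variation and $H_1^*$ is the unicity within the largest record.

The same factor $n$ appears in the classical method of Karp, Luby and Madras [11] for a union of $n$ sets. Bringmann et al. [6] proved that estimating the size of such a union takes $\Omega(n/\varepsilon^2)$ black-box queries. A data holder, however, can read the dataset first and design a proposal for it, by merging, splitting or reweighting records. Query bounds do not restrict such designs.

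Lower bounds for mixtures of product distributions are known from the communication complexity of sampling [2, 9]. They concern pairs of disjoint sets, and do not address the dependence on $n$ for a union of $n$ product sets. For that problem we know of no earlier $o(n)$ upper bound and no earlier polynomial lower bound.

**Contributions:**

- We show that $O(n^{(1-1/K)^K})\le O(n^{1/e})$ iterations suffice on every dataset, provided that $K$ is fixed or all records have at least $K^2$ apps. The proposal replaces the real users by synthetic ones (Theorem 1).

- We prove that, for sufficiently large $K$, no mixture of $n^{c\ln K}$ product distributions achieves $o(n^{1/3})$ iterations on all datasets. Here $c>0$ is an absolute constant. A bound of $n^{1/12}$ holds even for approximate sampling from the best fixed starting state, with components chosen adaptively (Theorem 2).

- Without preprocessing, estimating unicity to a small additive error $\varepsilon$ takes $\Theta(\min\{nL,Kn/\varepsilon^2\})$ probes. This holds for every $K\ge2$ and records of length $L$ at least a constant times $K$, even with a sorted inverted index (Theorem 3).

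The upper bound combines conditioning on a few samples, as in correlation rounding [14] and decompositions into product measures [3], with the recurrence from greedy submodular maximization [13]. Theorem 2 uses common information [15] and direct-sum arguments [4, 5]. Its contrast between partitions and random covers is inspired by Feige's partition systems [8]. The use of relative entropy to bound a number of proposals also appears in [7].

## 2. Domination as a measure of mixing time

Let $\mathbb A$ be the set of apps, and let $K\ge2$. A dataset consists of records $D_1,\dots,D_n\subseteq\mathbb A$, each with between $K$ and $L$ apps. Shorter records contain no $K$-apps and are dropped. Let $\Omega$ be the set of $K$-apps contained in some record, and let $\pi$ be the uniform distribution on $\Omega$.

**Definition 1 (Product mixture).** A *table* is a fixed list of *entries*, each a tuple $(y_1,\dots,y_K)$ of distributions on $\mathbb A$. A *draw* from an entry picks $a_k\sim y_k$ independently and yields the candidate $\{a_1,\dots,a_K\}$. Candidates outside $\Omega$ are rejected. A *product mixture* selects an entry with fixed probabilities and draws from it. We write $Q(x)$ for the probability that it yields $x\in\Omega$.

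The table may depend on the dataset in any way. The proposals of [1, 11] have one entry per record, but draw without replacement. On a record with at least $K^2$ apps, this changes probabilities by a factor of at most 2.

Given any proposal $Q$, the Metropolis chain $\mathcal M_Q$ moves from $x$ to a candidate $x'$ with probability $\min(1,Q(x)/Q(x'))$. As in [1], its mixing time $\tau_Q(\xi)$ is the number of iterations needed to come within total variation distance $\xi$ of $\pi$ from the worst starting state.

**Definition 2 (Domination ratio).** $\rho(Q)=\max_{x\in\Omega}\pi(x)/Q(x)$.

The following is a standard fact about independence samplers [12]. All proofs are in the appendix.

**Lemma 1.** *We have $\tau_Q(\xi)\le\lceil\rho(Q)\ln(1/\xi)\rceil$. If $|\Omega|\ge4$, then $\tau_Q(1/4)\ge\rho(Q)/2$.*

Mixing time counts iterations. Each iteration must also evaluate $Q$ and test membership in $\Omega$, so our upper bound is not a bound on total running time.

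## 3. Sampling with synthetic records

### 3.1 Real vs. synthetic records

The proposal of [1] has $\rho\le n$, because every $x\in\Omega$ is proposed with probability at least $1/(n|\Omega|)$. So the factor $1/H_1^*$ can be dropped.

Changing the probabilities of the real users cannot remove the factor $n$. Give all users the same $m=(n+1)K$ apps, and give each one further app of their own. Then
$$|\Omega|=\binom mK+n\binom m{K-1}<2\binom mK .$$
Some user is selected with probability at most $1/n$. The $K$-apps containing that user's own app show that $\rho>n/2$.

We therefore use *synthetic records*. A synthetic record is a distribution $y$ on $\mathbb A$, used as the entry $(y,\dots,y)$.

### 3.2 Constructing the table

Let $\mathcal T=\bigcup_uD_u^K$ be the set of ordered $K$-tuples, repetitions allowed, whose entries lie in a common record. Put
$$N=|\mathcal T|,\qquad \kappa=\frac{N}{K!\,|\Omega|},\qquad \beta=\Big(1-\frac1K\Big)^K<\frac1e .$$
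The factor $\kappa$ accounts for repeated apps. It is always at most $e^K$, and it is at most 2 if all records have at least $K^2$ apps (Appendix A).

Algorithm 1 adds synthetic records one at a time. Each is aimed at the $K$-apps that the earlier ones propose too rarely.

> **Algorithm 1: Synthetic records**
>
> 1. Set $\lambda=n^{-\beta}/N$, $\Lambda=1+\ln(1/\lambda)$, $M=2n\Lambda\lambda$, $\gamma=1/(4en\Lambda)$ and $S=\lceil8\Lambda/\gamma\rceil$.
> 2. Define $g_y(x)=\min\{1,M^{-1}\prod_{a\in x}y(a)\}$.
> 3. For $s=1,\dots,S$, let $\nu_s(x)\propto\exp(-\sum_{i<s}g_{y_i}(x))$ on $\Omega$, and choose $y_s$ with $\mathbb E_{\nu_s}g_{y_s}\ge\gamma$.
> 4. Return the uniform mixture of the synthetic records $y_1,\dots,y_S$.

**Theorem 1.** *For every dataset and every $K\ge2$:*

*(a) Step 3 is always possible. The result is a mixture $Q$ of $O(n(\ln n+K\ln L)^2)$ synthetic records with $\rho(Q)\le11\kappa n^\beta$.*

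*(b) Let $0<\xi\le1/2$. With probability at least $0.9$, using $\mathrm{poly}(n,|\mathbb A|,K,1/\xi)$ operations on real numbers, one can construct a mixture of as many synthetic records, up to a constant factor, and a rejection sampler for it. The sampler makes $O(\kappa n^\beta)$ expected draws, and its output is within total variation distance $\xi$ of $\pi$.*

For example, $\beta=1/4$ for $K=2$ and $\beta\approx0.316$ for $K=4$.

To find $y_s$, we observe a few apps of an unknown user and take the conditional distribution of one more app. If this works poorly, the additional app must be informative about the user. If it works poorly $K$ times in a row, $K$ random apps carry so much information that $\Omega$ must be large, and then the required probabilities $\pi(x)$ are small.

## 4. A lower bound for all product mixtures

### 4.1 Dataset characteristics

For integers $q,K,r\ge2$, put $d=Kr$. The dataset $D(q,K,r)$ is defined as follows.

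- The users are the strings in $[q]^d$, so $n=q^d$.
- An app is a string in $([q]\cup\{*\})^d$ with exactly $r$ symbols other than $*$. It *specifies* those $r$ positions.
- A user has an app if the two strings agree at all specified positions.

Every record has $\binom dr\ge K^2$ apps. For $K\ge5$ there are at most $(eKq)^r\le n$ apps in total, so the dataset has size at most $n^2$.

When $K$ and $r$ are large, $K$ independent apps of one user leave about a $1/e$ fraction of the positions unspecified. A unique $K$-apps, by contrast, specifies every position exactly once. To favour such sets, an entry must largely decide in advance which draw specifies which position. There are almost $K^d$ possible assignments, far more than the table can store.

### 4.2 Results

A *table sampler* repeatedly chooses an entry, possibly depending on everything it has seen, and makes a fresh draw from it. It finally outputs one of its candidates. This includes rejection sampling and adaptive choices of mixture weights.

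**Theorem 2.** *There are absolute constants $c>0$ and $K_0$ such that the following holds for all $K,r\ge K_0$ and every table with at most $n^{c\ln K}$ entries.*

*(a) On $D(2,K,r)$, every mixture $Q$ over the table has $\rho(Q)\ge n^{1/3}$, and hence $\tau_Q(1/4)\ge n^{1/3}/2$. A table sampler with exactly uniform output makes at least $n^{1/3}$ expected draws.*

*(b) On $D(4096,K,r)$, consider a table sampler with at most $n^{1/12}$ expected draws, which may also output one fixed starting state. Its output has total variation distance at least $1-4n^{-0.0007}$ from $\pi$.*

Every polynomial table size $n^C$ is covered by a large enough constant $K$. Taking $K=r$ covers tables of size $n^{\Omega(\log\log n)}$.

**Large unicity does not help.** Add to $D(2,K,r)$ one user with fresh apps, as few as possible subject to contributing at least $99|\Omega|$ new $K$-apps. Now $H_1\ge0.99$ and $H_1^*=1$. Since $|\Omega|$ grows by a factor below 200, the proof of (a) still gives $\rho(Q)\ge n^{1/3}/200$.

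**Scope.** Our $K_0$ is very large, so Theorem 2 says nothing about the values $K\le10$ used in [1]. It also does not cover proposals that retain part of the current state, or that correlate the $K$ draws within an entry.

## 5. Estimating unicity without preprocessing

Algorithm 1 reads the whole dataset. We now count how much must be read just to estimate $H_1$. The dataset is stored twice, as a sorted list of apps for each user and a sorted list of users for each app. A *probe* asks for the length of a list, for one position of a list, or whether a given user has a given app.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $K\ge2$, even $n\ge6$, $L\ge C_0K$ and $0<\varepsilon\le1/C_0$. Estimating $H_1$ to within $\varepsilon$, with probability $2/3$, on datasets of $n$ records of length $L$ has probe complexity*
$$\Theta\big(\min\{nL,\;Kn/\varepsilon^2\}\big).$$

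Compared with the bound of [6] for union size, this has an additional factor $K$ and allows access to the inverted index. As in [6], the proof hides rare informative entries among many uninformative ones.

## 6. Conclusion

Without preprocessing, a cost of $Kn/\varepsilon^2$ is optimal on sufficiently long records until it reaches the size of the dataset. With preprocessing, synthetic records reduce the number of iterations per sample to $O(n^{1/e})$ for fixed $K$ or long records. For large $K$, no polynomial table of product distributions reduces it below order $n^{1/3}$.

We have not determined the exact exponent. The limit of our lower-bound calculation is about $0.3346$, whereas $1/e\approx0.3679$.

## Appendix A. Proof of Theorem 1

Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

**Proof of Lemma 1.** For $x'\ne x$, the transition probability from $x$ to $x'$ is $\min(Q(x),Q(x'))$. The holding probability is at least $Q(x)$. Thus each step draws from $\pi$ with probability $1/\rho$, whatever the current state, and the distance after $t$ steps is at most $(1-1/\rho)^t$.

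A state minimizing $Q$ is left with probability at most $|\Omega|\min Q=1/\rho$ per step. From that state, the distance after $t$ steps is at least $1-t/\rho-1/|\Omega|$. ∎

**Bounds on $\kappa$.** Every tuple of $\mathcal T$ takes its entries from some member of $\Omega$. Hence $\kappa\le K^K/K!\le e^K$.

In a uniform tuple of $\mathcal T$, each entry, given the others, is uniform on a nonempty union of records. If all records have at least $K^2$ apps, a repetition therefore has probability at most $\binom K2/K^2<1/2$. Hence $\kappa\le2$.

The next lemma supplies Step 3 of Algorithm 1.

**Lemma 2.** *For every distribution $\nu$ on $\Omega$, there is a distribution $y$ on $\mathbb A$ with $\mathbb E_\nu g_y\ge\gamma$. This remains true if $N$ in Step 1 is replaced by any larger number.*

**Proof.** Assign to each $x\in\Omega$ an *owner* whose record contains it. Owners of probability below $1/(2n)$ have total probability below $1/2$. Condition $\nu$ on the remaining owners.

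Draw a set from the conditioned distribution. Let $V$ be its owner and $X=(X_1,\dots,X_K)$ a uniformly random ordering of it. Given $V=v$, all $X_k$ have the same law $\mu_v$, which is supported on $D_v$.

Given $V$, draw $Y_1,\dots,Y_K$ from $\mu_V$, independently of each other and of $X$. Put
$$h=\mathsf H(Y_1\mid V),\qquad I_j=\mathsf I(V;Y_1,\dots,Y_j),\qquad I_0=0 .$$
Then $\mathsf H(Y_1,\dots,Y_j)=jh+I_j$. Since $(Y_1,\dots,Y_K)\in\mathcal T$,
$$Kh+I_K\le\ln N.\tag{1}$$

*Candidate records.* Let $Z_j=(Y_1,\dots,Y_j)$ for $0\le j<K$, and let $Z_K=V$. For a choice $Z=Z_j$, let $y_z$ be the law of $X_1$ given $Z=z$. With $p$ denoting probability mass functions, define
$$R=\frac{p(Z)}{p(Z\mid V)},\qquad W=\prod_{k=1}^Ky_Z(X_k).$$
We have $\mathbb E[-\ln R]=\mathsf I(V;Z)$. For $j<K$, the pair $(X_k,Z_j)$ has the same law as $(Y_{j+1},Z_j)$, so
$$\mathbb E[-\ln y_Z(X_k)]=h+I_{j+1}-I_j .$$
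For $j=K$ this expectation is $h$. Therefore $\mathbb E[-\ln(RW)]=Kh+b_j$, where
$$b_j=I_j+K(I_{j+1}-I_j)\quad(j<K),\qquad b_K=\mathsf H(V)\le\ln n .$$

Let $b=\min_jb_j$. For $j<K$, the inequality $b\le b_j$ rearranges to
$$b-I_{j+1}\le(1-1/K)(b-I_j).$$
Iterating gives $b-I_K\le\beta b\le\beta\ln n$. Fix a minimizing $j$. By (1),
$$\mathbb E\ln(RW)\ge\ln\lambda.\tag{2}$$

*Truncation.* We claim that
$$\mathbb E[R\min(W,M)]\ge\lambda/e.\tag{3}$$
Since $p(z)\ge p(v)p(z\mid v)$, we have $R\ge p(V)\ge1/(2n)$. If $\Pr[W>M]\ge1/\Lambda$, the left side of (3) is thus at least $M/(2n\Lambda)=\lambda$.

Suppose instead that $\Pr[W>M]<1/\Lambda$. As $W\le1$ and $M\ge\lambda$, we have $\ln(W/M)\le\Lambda$. Replacing $W$ by $\min(W,M)$ therefore lowers the left side of (2) by at most 1. Jensen's inequality gives (3).

*Change of measure.* Let $Z'$ be a copy of $Z$ independent of $X$. Since $Z$ and $X$ are independent given $V$, every $f\ge0$ satisfies
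$$\mathbb Ef(Z',X)\ge\mathbb E[Rf(Z,X)].$$
Apply this to (3), and undo the initial conditioning at the cost of a factor 2. We obtain
$$\mathbb E_{Z'}\,\mathbb E_\nu\, g_{y_{Z'}}\ge\frac{\lambda}{2eM}=\gamma.\tag{4}$$
Some value of $Z'$ gives the required $y$. ∎

**Proof of Theorem 1(a).** Let $\Phi_s=\sum_{x\in\Omega}\exp(-\sum_{i\le s}g_{y_i}(x))$. For $g\in[0,1]$ we have $e^{-g}\le1-0.63g$, so $\Phi_s\le(1-0.63\gamma)\Phi_{s-1}$. Since $\ln|\Omega|\le\Lambda\le\gamma S/8$, every $x\in\Omega$ satisfies
$$\sum_{s\le S}g_{y_s}(x)\ge0.63\gamma S-\ln|\Omega|\ge\gamma S/2 .$$
Hence
$$Q(x)=\frac{K!}{S}\sum_{s\le S}\prod_{a\in x}y_s(a)\ge\frac{K!\,M\gamma}{2}=\frac{K!\,\lambda}{4e}.$$
Thus $\rho(Q)\le4e\kappa n^\beta$. The bound on $S$ follows from $N\le nL^K$. ∎

**Proof of Theorem 1(b).** For a union of $n$ sets with size, sampling and membership operations, the methods of [11] give a constant-accuracy size estimate and exactly uniform samples in expected polynomial time. Use them to obtain $N'\in[N,2N]$ with probability $0.99$, and use $N'$ in Step 1.

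Draw $m$ uniform members of $\Omega$, with $m$ chosen below. Run Step 3 on these sets only, for $2S$ rounds, accepting any $y_s$ with $\mathbb E_{\nu_s}g_{y_s}\ge\gamma/2$.

To find $y_s$, pick $j\in\{0,\dots,K\}$ uniformly, sample $z$ from the law of $Z_j$, and compute $y_z=\sum_vp(v\mid z)\mu_v$. By (4) and $g\le1$, each attempt succeeds with probability at least $\gamma/(2K+2)$. The calculation in (a) shows that every sampled set has average gain $g$ at least $\gamma/4$.

Round each $y_s(a)$ up to a multiple of $1/(K|\mathbb A|)$ and renormalize. A product of $K$ probabilities shrinks by a factor of at most $(1+1/K)^K<e$. Every sampled set now satisfies
$$Q(x)\ge\theta:=K!\,\lambda/(8e^2).$$
There are at most $F=(K|\mathbb A|+1)^{2S|\mathbb A|}$ rounded tables. Take $m=\lceil\xi^{-1}\ln(100F)\rceil$. By a union bound, with probability $0.99$, every rounded table satisfying this inequality on the sample satisfies it on a $1-\xi$ fraction of $\Omega$. A polynomial cutoff on the number of operations adds failure probability at most $0.01$.

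Finally, accept a candidate $x\in\Omega$ with probability $\min(1,\theta/Q(x))$. The output probability is at least $\pi(x)$ wherever $Q(x)\ge\theta$, so the distance from $\pi$ is at most $\xi$. The expected number of draws is at most $2/(\theta|\Omega|)=O(\kappa n^\beta)$. ∎

## Appendix B. Proof of Theorem 2

View a tuple in $\mathcal T$ as a $K\times d$ array whose rows are its apps. It has exactly $d$ specified cells, and the specified cells in each column agree. Call a column *single* if exactly one of its cells is specified.

**Counting arrays.** Let $\mathcal P\subseteq\mathcal T$ consist of the arrays in which every column is single. Their rows are distinct. The coefficient $d!/(r!)^K$ is the largest of at most $\binom{d+K}K\le(e(r+1))^K$ multinomial coefficients summing to $K^d$. Therefore
$$K!\,|\Omega|\ge|\mathcal P|=q^d\frac{d!}{(r!)^K}\ge(qKe^{-\eta})^d,\qquad\eta=\frac{1+\ln(r+1)}r.\tag{5}$$

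For $a,s>0$, give an array weight $a/K$ for each specified cell and a further factor $s$ for each single column. The possible columns have total weight
$$1+q\big(sa+(1+a/K)^K-1-a\big).$$
If $\sigma(x)$ is the number of single columns of $x$, it follows that
$$\sum_{x\in\mathcal T}s^{\sigma(x)}\le\Big(\frac Ka\big(1+q(sa+e^a-1-a)\big)\Big)^d.\tag{6}$$

**Ordering the draws.** Let $Q$ be a mixture over a table with $S$ entries. Permuting its $K$ draws uniformly gives a distribution $\widetilde Q$ on ordered tuples. This is a mixture of at most $SK!$ product distributions. For each ordering $\tilde x$ of a set $x\in\Omega$, we have $\widetilde Q(\tilde x)=Q(x)/K!$.

Let $\mathrm{kl}(\cdot,\cdot)$ be the relative entropy of two Bernoulli laws, and put
$$\delta=\frac3{\ln K}+\frac1r+\frac{\ln S}{d\ln K}.$$

**Lemma 3.** *Let $1/e+\delta\le\varphi\le1$. Let $G\subseteq\mathcal T$ satisfy $|G|\ge(qK/e)^d$ and $\sigma(x)\ge\varphi d$ for all $x\in G$. Then some $x\in G$ has*
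$$\widetilde Q(x)\le\frac{\exp(-d\,\mathrm{kl}(\varphi,1/e+\delta))}{|G|}.$$

**Proof.** We may assume that $\widetilde Q>0$ on $G$. Write $\widetilde Q=\sum_zw_zQ_z$, where each $Q_z$ is a product distribution. Let $X$ be uniform on $G$, and define $Z$ by
$$\Pr[Z=z\mid X=x]=w_zQ_z(x)/\widetilde Q(x).$$
It suffices to show that
$$\Delta:=\mathbb E\ln\frac1{|G|\,\widetilde Q(X)}\ge d\,\mathrm{kl}(\varphi,1/e+\delta).$$

*Splitting into columns.* The quantity $\Delta$ is the relative entropy of the law of $(X,Z)$ with respect to $w_zQ_z(x)$. Let $X_1,\dots,X_K$ be the rows of $X$. The chain rule and Gibbs' inequality give
$$\Delta\ge\mathbb E_Z\,\mathrm{KL}(P_{X\mid Z}\|Q_Z)\ge\sum_k\mathsf H(X_k\mid Z)-\mathsf H(X\mid Z).$$
Let $C_i$ be column $i$ of $X$, and let $W_i=(Z,C_1,\dots,C_{i-1})$. Conditioning reduces entropy, so $\mathsf H(X_k\mid Z)\ge\sum_i\mathsf H(X_{ki}\mid W_i)$. Also $\mathsf H(X\mid Z)=\sum_i\mathsf H(C_i\mid W_i)$. Hence
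$$\Delta\ge\sum_{i=1}^d\Big(\sum_k\mathsf H(X_{ki}\mid W_i)-\mathsf H(C_i\mid W_i)\Big).\tag{7}$$
The $i$th term is the expected relative entropy between the law of $C_i$ given $W_i$ and the product of its $K$ marginals.

*The table rarely predicts which row specifies a column.* Define
$$p_{ki}=\Pr[X_{ki}\ne*\mid W_i],\qquad p_i=\max_kp_{ki},\qquad\bar p=\frac1d\sum_i\mathbb Ep_i .$$
We show that $\bar p\le\delta$.

Let $B_i$ be the set of rows that specify column $i$. Fix a value of $W_i$ and a row $k^*$ attaining $p_i$. The weights $K^{-|B\setminus\{k^*\}|}$, for $B\subseteq[K]$, sum to $2(1+1/K)^{K-1}\le2e$. By Gibbs' inequality, the entropy of $B_i$ given this value is at most
$$\ln(2e)+\big(\mathbb E[\,|B_i|\mid W_i]-p_i\big)\ln K .$$
The column is determined by $B_i$ and one symbol of $[q]$. Summing over $i$ and using $\sum_i|B_i|=d$, we get
$$\mathsf H(X\mid Z)\le d\ln(2eq)+d(1-\bar p)\ln K .$$
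On the other hand, $Z$ takes at most $SK!$ values, so
$$\mathsf H(X\mid Z)\ge d\ln(qK/e)-\ln S-K\ln K .$$
Since $\ln(2e^2)<3$ and $K/d=1/r$, these two inequalities give $\bar p\le\delta$.

*Independent rows often fail to give a single column.* Put $s_i=\sum_kp_{ki}$. Under the product of the conditional marginals, column $i$ is single with probability
$$u_i=\sum_kp_{ki}\prod_{l\ne k}(1-p_{li})\le s_ie^{-s_i+p_i}\le e^{p_i-1}\le\frac1e+p_i .$$
Let $f_i$ be the true conditional probability that column $i$ is single. Averaged over $i$ and $W_i$, $f_i$ is at least $\varphi$ and $u_i$ is at most $1/e+\delta$. Apply data processing to (7), and then the joint convexity and monotonicity of $\mathrm{kl}$:
$$\Delta\ge\sum_i\mathbb E\,\mathrm{kl}(f_i,u_i)\ge d\,\mathrm{kl}(\varphi,1/e+\delta).\qquad∎$$

The proof is unchanged if the entries also put mass on apps outside $D(q,K,r)$.

**Proof of Theorem 2.** Take $c=10^{-6}$. For both values of $q$, we have $\ln S/(d\ln K)\le c\ln q<10^{-5}$. Choose $K_0$ so large that $\delta,\eta\le10^{-4}$.

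We first reduce table samplers to mixtures. Suppose a sampler makes $T_j$ expected draws from entry $j$, and let $T=\sum_jT_j$, where $0<T<\infty$. Let $Q$ be the mixture with weights $T_j/T$. Each entry is chosen before its fresh draw is made, so the expected number of times that $x$ is drawn is $TQ(x)$. Apart from the starting state allowed in (b),
$$\Pr[\text{output}=x]\le TQ(x).\tag{8}$$
If $T=0$, this holds with any mixture $Q$.

*(a)* Let $q=2$. Inequality (6) with $s=1$ and $a=0.77$ gives
$$K!\,|\Omega|\le|\mathcal T|\le(4.3111K)^d .$$
Apply Lemma 3 with $G=\mathcal P$ and $\varphi=1$. By (5),
$$\rho(Q)\ge\frac{|\mathcal P|}{|\mathcal T|\,(1/e+\delta)^d}\ge\Big(\frac{2e^{1-\eta}}{4.3111\,(1+e\delta)}\Big)^d>1.26^d>2^{d/3}=n^{1/3}.$$
For exactly uniform output, (8) gives $T\ge\rho(Q)$.

*(b)* Let $q=4096$. Call a member of $\Omega$ *typical* if its array has at least $0.93d$ single columns. This does not depend on the order of the rows. By (6) with $a=1/45$ and $s=0.3$, the number of arrays with fewer single columns is at most
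$$(qK)^d\Big(s^{-0.93}\Big(s+\frac1{qa}+\frac{e^a-1-a}a\Big)\Big)^d\le(0.988\,qK)^d .$$
By (5), the atypical sets have $\pi$-measure at most $0.99^d$.

Let $A$ consist of the typical sets with $Q(x)>e^{-0.7d}/|\Omega|$. Suppose that $\pi(A)>e^{-0.008d}$, and let $G$ be the set of all orderings of members of $A$. By (5),
$$|G|=\pi(A)\,K!\,|\Omega|\ge(qK/e)^d .$$
Since $\mathrm{kl}(0.93,1/e+\delta)>0.708$, Lemma 3 gives some $x\in A$ with
$$Q(x)\le\frac{e^{-0.708d}}{\pi(A)\,|\Omega|}<\frac{e^{-0.7d}}{|\Omega|}.$$
This contradicts the definition of $A$. Hence $\pi(A)\le e^{-0.008d}$.

Let $B$ consist of the typical sets outside $A$, excluding the starting state. Every user has a unique $K$-apps, so $|\Omega|\ge n$. It follows that $\pi(B)\ge1-3e^{-0.006d}$, while $Q(B)\le e^{-0.7d}$.

If $T\le n^{1/12}=2^d$, then by (8) the output lies in $B$ with probability at most $e^{-0.006d}$. Its distance from $\pi$ is therefore at least
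$$1-4e^{-0.006d}\ge1-4n^{-0.0007}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Upper bound.** Reading everything takes $nL$ probes. The other bound follows the method of [11].

Choose a uniform user and a uniform $K$-subset $x$ of that user's record. Scan all users in random order, and accept $x$ if the first one containing it is the chosen user. If $s$ records contain $x$, it is accepted with probability $1/s$. Since all records have length $L$, accepted samples are uniform on $\Omega$.

The scan takes $O(Kn/s)$ expected probes. The expected cost per accepted sample is therefore $O(Kn)$, and one further scan decides whether the sample is unique. Taking $O(1/\varepsilon^2)$ samples suffices. Stopping at a large constant multiple of the expected cost gives a worst-case bound.

**Construction.** Write $n=2(h+2)$, and let $Z$ be an $(h+2)\times L$ binary matrix. Users are pairs $(i,b)$ and apps are pairs $(j,b)$, where $i\le h+2$, $j\le L$ and $b\in\{0,1\}$. Both are ordered lexicographically. User $(i,b)$ has the apps $(j,b\oplus Z_{ij})$ for $j=1,\dots,L$.

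All list lengths are independent of $Z$, and every other probe can be answered from one cell of $Z$.

Draw the columns of $Z$ independently. With probability $1-p$ a column is zero. Otherwise it has a single 1, placed uniformly among the first $h$ rows. We use only values $p\le1/(4K)$.

**The unicity depends on $p$.** For a set $J$ of $K$ columns, let $t$ be the number of rows that are nonzero on $J$. Let $m$ count the members of $\Omega$ that use exactly these columns, and let $w$ count those that are not unique.

The nonzero row patterns on $J$ have disjoint supports, and the last two rows are zero. So $(m,w)=(2t+2,2)$, unless every column of $J$ is nonzero and $t\le2$. In that case $(m,w)=(2,2)$ for $t=1$, and $(m,w)=(4,4)$ for $t=2$. Thus, for constants $c_1,c_2\in[0,2]$ independent of $p$,
$$\mathbb Em=2+2h\big(1-(1-p/h)^K\big)-c_1p^K,\qquad\mathbb Ew=2+c_2p^K .$$
In our range of $p$, we have $2\le\mathbb Ew\le\mathbb Em\le5/2$. The derivatives in $p$ satisfy $(\mathbb Em)'\ge5K/4$ and $(\mathbb Ew)'\le K/4$. Hence $\psi(p)=\mathbb Ew/\mathbb Em$ satisfies
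$$\psi'(p)\le-0.3K.\tag{9}$$

Now $1-H_1=\bar w/\bar m$, where the bars denote averages over all $J$. Hoeffding's variance bound [10] states that averaging a symmetric function over all $K$-subsets of $L$ i.i.d. variables multiplies its variance by at most $K/L$.

Both $|m-2|$ and $|w-2|$ are at most $2t$, and $\mathbb Et^2\le Kp+(Kp)^2\le1$. Also $\bar m\ge2$. By Chebyshev's inequality, with probability at least $0.99$,
$$|1-H_1-\psi(p)|=O\big(\sqrt{K/L}\big).\tag{10}$$

Let $\zeta=C\max\{\varepsilon,\sqrt{K/L}\}$ for a large absolute constant $C$, and choose $C_0$ so that $\zeta\le1$. By (9) and (10), an estimator as in the theorem distinguishes $p_0=1/(8K)$ from $p_1=(1+\zeta)p_0$ with probability at least $0.65$.

**Each probe reveals little.** Consider an unread cell among the first $h$ rows. Suppose its column has so far shown $k<h$ zeros in those rows and no 1. The cell equals 1 with probability
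$$\alpha(p)=\frac p{h-kp}.$$
Every other cell is determined by earlier answers.

We have $\alpha(p_1)-\alpha(p_0)\le2\zeta p_0/h$ and $p_0/h\le\alpha(p_1)\le1/3$. Therefore
$$\mathrm{kl}\big(\alpha(p_0),\alpha(p_1)\big)\le\frac{(\alpha(p_1)-\alpha(p_0))^2}{\alpha(p_1)(1-\alpha(p_1))}\le\frac{6\zeta^2p_0}h .$$
By the chain rule, the transcripts of $T$ adaptive probes under $p_0$ and $p_1$ have relative entropy at most $6T\zeta^2p_0/h$. Pinsker's inequality requires this to be at least an absolute constant. Hence
$$T=\Omega(Kh/\zeta^2)=\Omega\big(\min\{nL,Kn/\varepsilon^2\}\big).\qquad∎$$
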